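\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\LE}{\mathrm{LE}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\LAD}{\mathrm{LADDER}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\psc}{\varphi^{\mathrm{sc}}}

\title{Rounds of Feedback for Prior-Free Improving Bandits:\\ Scale and Curvature Are Free, but Only After $\log\log k$ Looks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An improving bandit has $k$ arms whose rewards grow concavely with the number of times they are pulled. Li (2026) showed that, without noise, one algorithm attains the optimal order of competitive ratio knowing neither the scale $m$ of the best arm nor its envelope exponent $\beta$. That algorithm reacts to every probe. We ask how often an algorithm must look at its rewards in order to do without these priors. We determine the loss, up to absolute constants, for every number of arms, every horizon $T$ and every number $r\ge1$ of looks. For $T\ge k$ and fixed $r$ it is $\Theta\big((\log k/\log\log k)^{1/(2r)}\big)$, and $\Theta(\log\log k)$ looks are necessary and sufficient to make it constant. The lower bound holds even for sequential algorithms that may inspect \emph{each arm} $r$ times. The two priors are not interchangeable. One look suffices when $\beta$ is known, but \emph{exactly three} are needed when only $m$ is known: the loss is then $\Theta(\sqrt{\log k/\log\log k})$ with one look, $\Theta(\sqrt{\log\log k})$ with two, and constant with three. Finally, if $m$, $\beta$ and $T$ are all unknown and rewards are reported on a fixed calendar, a constant loss takes $\Theta(\log\log k)$ reports in every doubling of time.
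\end{abstract}

\section{Introduction}

In the \emph{improving multi-armed bandits} problem \cite{HKR16,Pat23}, a learner divides $T$ pulls among $k$ arms. The $t$-th pull of arm $i$ pays $f_i(t)$, where $f_i$ is an unknown nondecreasing concave function, and the learner is compared multiplicatively with the best arm. Blum and Ravichandran \cite{BR25} obtained the optimal randomized ratio $\Theta(\sqrt k)$ for long horizons, given the final reward $m$ of the best arm. Blum, Garicano, Ravichandran and Sharma \cite{BGRS26} obtained $\Theta(k^{\beta/(1+\beta)})$ for curves that lie above a power law of exponent $\beta$, given $m$ and a suitable exponent. Li \cite{Li26} then removed both inputs: a single algorithm has ratio $O(k^{\beta/(1+\beta)}+k/T)$ for all $\beta$ at once, which is optimal. Under a fixed level of multiplicative noise, Li showed that lacking both inputs costs a factor $\Theta(\sqrt{\log k/\log\log k})$, and that lacking just one costs a constant.

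The algorithms of \cite{Li26} differ widely in how much feedback they use. Probe-and-commit, which needs $\beta$, looks at its rewards once. Random-marginal probing, which needs neither prior, looks $\Theta(T)$ times. The difference matters when arms are training runs or research projects, which proceed in parallel between occasional reviews. It also suggests that the priors are being paid for with feedback. We therefore ask: \emph{how many looks does it take to replace a prior?}

An \emph{$r$-look} algorithm makes its pulls in $r+1$ batches and sees rewards only between batches. Its \emph{price} is its worst-case loss, over all $\beta$, relative to the order that is optimal for that $\beta$. All rewards in this paper are noiseless, and $\log$ is to base $2$. Our answers depend on $k$ and $T$ through one number,
\begin{equation}\label{eq:N}
N=N(k,T)=\max\Big\{2,\ \min\Big\{\frac{\log k}{\log(2\log k)},\ \log\frac{T}{\sqrt k}\Big\}\Big\},
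\end{equation}
which is of order $\log k/\log\log k$ when $T\ge k$. Put
\begin{equation}\label{eq:Psi}
\Psi_r=\frac{N^{1/r}}{\min\{r,(\log N)/r\}}\quad\text{for }1\le r\le\log N,\qquad \Psi_r=1\quad\text{for }r>\log N .
\end{equation}

\paragraph{Our results.}
\begin{enumerate}[leftmargin=*]
\item \textbf{The price of $r$ looks (Sections~\ref{sec:upper} and~\ref{sec:lower}).} With $m$ and $\beta$ unknown, the optimal price is $\Theta(\sqrt{\Psi_r})$, with constants independent of $k$, $T$ and $r$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In particular the guarantee of \cite{Li26} can be attained with $O(\log\log k)$ looks at every horizon, and for $T\ge k$ this many are needed. The lower bound still holds if the algorithm may inspect each arm $r$ times, at moments of its choice.
\item \textbf{A known scale needs exactly three looks (Section~\ref{sec:scale}).} With $m$ known and $\beta$ unknown, the optimal price is $\Theta(\sqrt N)$ for one look, $\Theta(\sqrt{\log N})$ for two, and $\Theta(1)$ for three or more (Theorem~\ref{thm:scale}). Thus limited feedback separates the two priors, whereas under noise either one gives a constant price.
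\item \textbf{An unknown horizon makes the looks recur (Section~\ref{sec:calendar}).} Suppose rewards are reported on a fixed calendar with $b$ dates per doubling of time. For $T\ge k$, the best price with $m$, $\beta$ and $T$ unknown is $2^{\Theta(\sqrt{(\log N)/b})}$, up to constant factors (Theorem~\ref{thm:calendar}). One report per doubling, which is what the known-$\beta$ anytime algorithm of \cite{Li26} uses, costs $2^{\Theta(\sqrt{\log\log k})}$.
\end{enumerate}

\paragraph{Why are many looks needed?} To reach price $h$ for one exponent, it is enough to probe a random sample of arms to a suitable depth, at a cost of $T/h^2$ pulls. About $N$ different depths matter. With one look all of them must be paid for, so $h^2\approx N$. With more looks, a probe can be abandoned once its slope is too small. If a bounded concave decoy sustains the slope required by the $j$-th probe for a fraction $y_j$ of its depth, then $\sum_jy_j=O(1)$. An algorithm that watches every pull therefore pays for only $O(1)$ depths. With $r$ looks it must round each $y_j\in[1/N,1]$ up to one of $r$ checkpoints, and $\Psi_r$ is the cost of this rounding. Our lower bound uses decoys that imitate many depths at once and force the same cost on every algorithm.

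\paragraph{Organization.} Definitions are in Section~\ref{sec:model}. Sections~\ref{sec:upper}--\ref{sec:calendar} prove the results in the order above, with one scheduling argument deferred to Appendix~\ref{app:calendar}. Section~\ref{sec:discussion} compares them with earlier work.

\section{Model and conventions}\label{sec:model}

There are $k\ge2$ arms, and we write $\kappa=\log k$. A curve $f$ on $\{0,\dots,T\}$ is \emph{admissible} if $f(0)=0$ and its increments $\delta(t)=f(t)-f(t-1)$ are nonnegative and nonincreasing. Sums of admissible curves are admissible, as is the minimum of an admissible curve and a positive constant. An instance consists of admissible curves $f_1,\dots,f_k$, fixed before the run. The \emph{depth} of an arm is the number of pulls it has received, and $\ALG$ is the total reward of the $T$ pulls. Let $R=\max_i\sum_{t\le T}f_i(t)$. We consider only instances with $R>0$.

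\paragraph{Envelope exponent and price.} For $\beta\in(0,1]$, a curve satisfies $\LE(\beta)$ if $f(t)\ge f(T)(t/T)^\beta$ for all $t\le T$ \cite{BGRS26}. As in \cite{Li26}, the class $\mathcal I_\beta$ consists of the instances in which some arm $\ast$ attains $R$ and satisfies $\LE(\beta)$. The \emph{scale} is $m=f_\ast(T)$, and
\[
q_\beta=k^{-\beta/(1+\beta)},\qquad Q_\beta=\min\{q_\beta,T/k\}.
\]
Note that $(kq_\beta)^{-\beta}=q_\beta$. The \emph{price} of a randomized algorithm at $(k,T)$ is the supremum of $RQ_\beta/\E[\ALG]$ over all $\beta\in(0,1]$ and all instances in $\mathcal I_\beta$.

\paragraph{Looks and inspections.} An \emph{$r$-look} algorithm uses $r+1$ batches, possibly empty. The length and contents of each batch are determined by the random seed and the rewards of earlier batches. An \emph{$r$-inspection} algorithm may inspect arms between any two pulls. An inspection shows all rewards of one arm so far, each arm may be inspected at most $r$ times, and there is no other feedback. Every $r$-look algorithm is an $r$-inspection algorithm. We take algorithms to be defined, and to obey these limits, on all observation histories.

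\paragraph{Knowledge.} Let $\varphi_r(k,T)$ be the infimum of the price over $r$-look algorithms that are given only $k$ and $T$. Let $\psc_r(k,T)$ be the same infimum when $m$ is given as well. In the theorems below, all implied constants are absolute.

\paragraph{Prior results used.} We use three facts from \cite{Li26}.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item \cite[Lemma~3.1]{Li26}. For admissible $f$, the ratio $f(t)/t$ is nonincreasing and $\sum_{t\le n}f(t)\ge(n/T)^2\sum_{t\le T}f(t)$. Also $\frac T2\max_if_i(T)\le R\le mT$, and no sequence of $T$ pulls earns more than $R$.
\item \cite[Thms.~3.8 and~3.13(ii)]{Li26}. Probe-and-commit, a one-look algorithm that is not given $m$, has $R/\E[\ALG]\le24(\sqrt k+k/T)$. Tuned to a known $\beta$, it has ratio at most $24(1/q_\beta+k/T)$ on $\mathcal I_\beta$.
\item \cite[Cor.~3.7]{Li26}. Every algorithm has ratio at least $\max\{\sqrt k/3,k/T\}$ on some instance with $m=1$. Hence every price is at least $1/3$, even when $m$ is given.
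\end{enumerate}

\section{A ladder of looks replaces both priors}\label{sec:upper}

If $T<128\sqrt k$, then (P2) gives price at most $24\cdot129<2^{12}$ with one look. In proving upper bounds we therefore assume $T\ge128\sqrt k$.

\subsection{Tickets and commitment}

All our algorithms use the same random sample, governed by a parameter $h\ge128$. Write $x_j=2^j/\sqrt k$. The \emph{types} are the integers $j\ge0$ with $x_j\le\min\{1,T/k\}$, and $J$ is their number. Define
\[
\pi_j=\frac{x_j}h,\qquad \omega_j=h^{-4j/\kappa},\qquad a_j=\frac{\omega_jT}{hkx_j},\qquad d_j=\lceil a_j\rceil,\qquad v_j=m\pi_j,\qquad \Delta=\frac Th+\sqrt k .
\]
Thus $\Delta\le T/64$. Only the known-scale algorithms of Section~\ref{sec:scale} compute $v_j$.

A \emph{ticket} is a pair $(i,j)$ of an arm and a type, and its \emph{value} is $f_i(d_j)$. Each ticket $(i,j)$ is \emph{drawn} independently with probability $\pi_j$. Taking a ticket to depth $n$ means pulling its arm until the arm has depth at least $n$. The \emph{cost} of a ticket is the largest depth to which it is taken. The number of pulls is at most the sum of the costs.

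\begin{lemma}[basic facts]\label{lem:facts}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $a_{j+1}\le a_j/2$, \ $k\pi_ja_j=\omega_jT/h^2\le T/h^2$, \ $k\sum_j\pi_j\le2T/h$, and $Jd_0\le\Delta$.
\item Either $J\le2N$ or $\kappa\le5N\log N$. Moreover $J\le N^4$.
\item For an instance in $\mathcal I_\beta$, let $j$ be the largest integer with $x_j\le Q_\beta$. Then $j$ is a type, $\pi_j\ge Q_\beta/(2h)$, and $f_\ast(d_j)\ge v_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first two claims follow from the definitions. The third is a geometric sum with $kx_j\le T$. For the fourth, $J\le2^{J-1}\le\sqrt k$ and $d_0\le T/(h\sqrt k)+1$.

(b) We have $J\le1+\min\{\kappa/2,\log(T/\sqrt k)\}$. If $\log(T/\sqrt k)\le N$, then $J\le2N\le N^4$. Otherwise \eqref{eq:N} gives $\kappa\le N\log(2\kappa)\le2N\sqrt\kappa$, so $\kappa\le4N^2$. Then $\log(2\kappa)\le5\log N$ and $J\le1+2N^2\le N^4$.

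(c) The first two claims follow from $k^{-1/2}\le Q_\beta\le\min\{1,T/k\}$. Since $x_j\le q_\beta$, we have $j/\kappa\le\frac{1-\beta}{2(1+\beta)}$, and so $\omega_j^\beta\ge h^{\beta-1}$. By $\LE(\beta)$,
\[
f_\ast(d_j)/m\ \ge\ (a_j/T)^\beta\ \ge\ (\omega_j/h)^\beta(kq_\beta)^{-\beta}\ \ge\ q_\beta/h\ \ge\ \pi_j.\qedhere
\]
\end{proof}

A \emph{probing procedure} draws tickets, makes a random number $W$ of pulls in $r$ batches, and names an arm $c$. Ties are broken by index, and a procedure with no candidate names arm $1$. We analyze procedures without a limit on $W$. The associated \emph{$r$-look algorithm} follows the procedure, but abandons it before any batch that would take the total above $T/2$. It gives all remaining pulls to $c$, or to arm $1$ if the procedure was abandoned.

\begin{lemma}[commitment]\label{lem:commit}
Fix an instance in $\mathcal I_\beta$ and the type $j$ of Lemma~\ref{lem:facts}(c). Let $X$ be the event that $(\ast,j)$ is drawn. Suppose that an event $E$ and a random variable $W'\ge0$ are determined by the randomness other than $X$, and that
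\begin{enumerate}[label=(\roman*),nosep]
\item $W\le W'+d_0$;
\item on $E$, the procedure has seen a reward of at least $v_j/2$ from $c$;
\item on $X\setminus E$, we have $c=\ast$.
\end{enumerate}
Let $0<\theta\le1/2$. If an algorithm finishes the procedure whenever $W\le2\E W'+d_0$, and then pulls $c$ at least $\theta T$ times, then $\E[\ALG]\ge\theta^2RQ_\beta/(4h)$. In particular, if $\E W'\le T/8$, the associated $r$-look algorithm earns at least $RQ_\beta/(16h)$ in expectation.
\end{lemma}
\begin{proof}
The event $C=\{W'\le2\E W'\}$ has probability at least $1/2$, and the procedure finishes on it. On $C\cap E$ the final pulls earn at least $\theta Tv_j/2\ge\theta^2\pi_jR$. On $(C\setminus E)\cap X$ they earn at least $\theta^2R$ by (P1), and this event has probability $\pi_j\Pr(C\setminus E)$. Hence $\E[\ALG]\ge\theta^2\pi_jR\,\Pr(C)\ge\theta^2RQ_\beta/(4h)$. For the last claim take $\theta=1/2$ and use $d_0\le T/4$.
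\end{proof}

\subsection{A pilot sample supplies the level}

To judge a slope we need a reference level. Independently of all other choices, make each pair $(i,j)$ a \emph{pilot} with probability $\pi_j/J$. Pilots are taken to their full depth $d_j$ in the first batch. Let $V$ be the largest value of a pilot, with $V=0$ if there is none. A ticket is \emph{high} if its value exceeds $V$, and \emph{low} otherwise.

\begin{lemma}[pilot]\label{lem:pilot}
The pilots have expected total cost at most $3T/h$. The drawn high tickets have expected total cost at most $\Delta$, even if all are taken to full depth.
\end{lemma}
\begin{proof}
The first cost is at most $\sum_jk\pi_j(a_j+1)/J\le3T/h$. For the second, list all pairs by nonincreasing value, and let $p_1,p_2,\dots$ be their pilot probabilities. The $n$-th pair is drawn with probability $Jp_n$, and it is high only if no earlier pair is a pilot. So the expected number of drawn high tickets is at most $J\sum_np_n\prod_{l<n}(1-p_l)\le J$. Each costs at most $d_0$.
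\end{proof}

The next lemma is a deterministic form of the telescoping argument in \cite[Lemma~4.2]{Li26}.

\begin{lemma}[slope budget]\label{lem:slope}
Let $t_{ij}=\#\{1\le t\le d_j:a_j\delta_i(t)>V\}$. For every arm $i$,
\[
\sum_{j:\ (i,j)\text{ low}}t_{ij}/a_j\le2 .
\]
\end{lemma}
\begin{proof}
If $V=0$ or the sum is empty, it vanishes. Otherwise let $d$ be the largest $d_j$ in the sum, so that $f_i(d)\le V$. For each $t$, the numbers $1/a_j$ that are smaller than $\delta_i(t)/V$ add up to at most $2\delta_i(t)/V$, because they grow by a factor of at least $2$. Summing over $t\le d$ gives at most $2f_i(d)/V\le2$.
\end{proof}

\subsection{The ladder}

Let $1\le r\le\log N$, and put $\ell=(\log N)/r$, $w=\min\{r,\ell\}$ and $\lambda=(2^wrN)^{1/r}$. Then $w\le\log\lambda$ and $\lambda\le4N^{1/r}$. Choose $\xi$ uniformly from $(0,w)$ and set $\rho_s=2^\xi\lambda^{s-r}$ for $0\le s\le r$. Thus $\rho_0<1/(rN)$ and $\rho_r>1$.

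\begin{lemma}[rounding]\label{lem:round}
For $y\in[1/(rN),1]$, let $\rho(y)$ be the smallest $\rho_s$ that exceeds $y$. Then $\E\rho(y)\le6\Psi_r\,y$.
\end{lemma}
\begin{proof}
The variable $z=\log(\rho(y)/y)$ lies in $(0,\log\lambda]$ and is congruent to $\xi-\log y$ modulo $\log\lambda$. Since $w\le\log\lambda$, its density is at most $1/w$. Therefore $\E2^z\le\lambda/(w\ln2)\le6\Psi_r$.
\end{proof}

\begin{algorithm}[h]
\caption{The probing procedure $\LAD(r,h)$. It is given $k$ and $T$.}
\begin{algorithmic}[1]
\State Choose the pilots, the drawn tickets and $\xi$ independently. All drawn tickets start alive.
\For{$s=1,\dots,r$}
\State In batch $s$, take each live ticket $(i,j)$ to depth $n=\lceil\min\{1,\rho_s\}a_j\rceil$. Batch $1$ also contains the pilots and determines $V$.
\State If $s<r$, drop each live ticket with $f_i(n)\le V$ and $a_j\delta_i(n)\le V$.
\EndFor
\State Name the arm with the largest value among the pilots and the surviving tickets.
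\end{algorithmic}
\end{algorithm}

\begin{lemma}[ladder guarantee]\label{lem:ladder}
For $h\ge128\sqrt{\Psi_r}$, the procedure $\LAD(r,h)$ satisfies (i)--(iii) of Lemma~\ref{lem:commit} with $\E W'\le6\Delta+78\Psi_rT/h^2$.
\end{lemma}
\begin{proof}
\emph{Conditions (i)--(iii).} Let $j$ be the type of Lemma~\ref{lem:facts}(c). Let $W'$ be the total cost of the pilots and of the drawn tickets other than $(\ast,j)$. Let $E$ be the event that some pilot, or some surviving ticket other than $(\ast,j)$, has value at least $v_j/2$. The fate of a drawn ticket depends only on $V$ and $\xi$, so $W'$ and $E$ do not depend on $X$. Conditions (i) and (ii) are immediate.

If a ticket $(i,j)$ is dropped at depth $n\ge1$, then $d_j-n<a_j$, and concavity bounds its value by $f_i(n)+(d_j-n)\delta_i(n)\le2V$. Outside $E$ we have $2V<v_j\le f_\ast(d_j)$. So on $X\setminus E$ the ticket $(\ast,j)$ survives and has the strictly largest value. This is (iii).

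\emph{Cost of the low tickets.} Now let $j$ range over all types. Condition on the pilots, consider a low ticket $(i,j)$, and put $y=\min\{1,\max\{1/(rN),t_{ij}/a_j\}\}$. If drawn, the ticket costs at most $\rho(y)a_j+1$. This is clear when $\rho(y)\ge1$. When $\rho(y)=\rho_s<1$, we have $s<r$ and the depth in batch $s$ exceeds $t_{ij}$, so the ticket is dropped then at the latest. By Lemmas~\ref{lem:facts}(a), \ref{lem:slope} and~\ref{lem:round}, the expected cost of all low tickets is at most
\[
\sum_{(i,j)\text{ low}}\pi_j\Big(1+6\Psi_ra_j\Big(\frac1{rN}+\frac{t_{ij}}{a_j}\Big)\Big)\ \le\ \frac{2T}h+\frac{6\Psi_rT}{h^2}\Big(\frac{\sum_j\omega_j}{rN}+2\Big).
\]
We claim that $\sum_j\omega_j\le11rN$. This is clear if $J\le2N$. Otherwise $\kappa\le5Nr\ell$ by Lemma~\ref{lem:facts}(b). Since $\Psi_r\ge2^\ell/\ell\ge2^{\ell/2}/2$, we have $\log h\ge\ell/4$, and hence $4\ln h\ge\ell/2$. Summing the geometric series gives $\sum_j\omega_j\le1+\kappa/(4\ln h)\le1+10rN$.

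The low tickets therefore cost at most $2T/h+78\Psi_rT/h^2$ in expectation. Adding the two costs of Lemma~\ref{lem:pilot} completes the proof.
\end{proof}

\begin{theorem}[upper bound]\label{thm:upper}
For all $k\ge2$ and $T,r\ge1$, we have $\varphi_r(k,T)\le2^{12}\sqrt{\Psi_r}$.
\end{theorem}
\begin{proof}
Short horizons were handled at the start of the section. For $r\le\log N$ take $h=128\sqrt{\Psi_r}$. Lemma~\ref{lem:ladder} gives $\E W'\le6T/64+78T/2^{14}<T/8$, so the price is at most $16h=2^{11}\sqrt{\Psi_r}$. For $r>\log N$ use only $r'=\lfloor\log N\rfloor$ looks, and note that $\Psi_{r'}\le N^{1/r'}\le4$.
\end{proof}

\section{The ladder is optimal}\label{sec:lower}

In proving lower bounds we assume $N\ge N_0$, a large absolute constant. For smaller $N$, all the claimed orders follow from (P3). Thus $N\le\kappa/\log(2\kappa)$ and $2^N\le T/\sqrt k$. Fix an algorithm of price $\varphi$ and put $A=40\varphi$, so that $A\ge1$. We may assume $A\le N$, since otherwise every lower bound on $A$ proved below already holds.

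From now on, in lower bounds, the types are the integers $0\le j\le N/4$. Let $D_0$ be the largest power of two not exceeding $T/(A\sqrt k)$. With $x_j=2^j/\sqrt k$ as before, set
\[
D_j=2^{-j}D_0,\qquad m_j=\frac A{4x_j},\qquad \beta_j=\frac{\kappa-2j}{\kappa+2j}.
\]
Then $Q_{\beta_j}=q_{\beta_j}=x_j$. Since $k\ge2^N$ and $N_0$ is large,
\begin{equation}\label{eq:params}
\frac T{2Akx_j}<D_j\le\frac T{Akx_j},\qquad D_j\ge N,\qquad m_j>8,\qquad kx_j\ge AN .
\end{equation}
We also need the envelope estimate
\begin{equation}\label{eq:env}
m_j(t/T)^{\beta_j}\le\max\{1/N,\ t/D_j\}\qquad(0\le t\le T).
\end{equation}
To prove it, note that $1-\beta_j\le N/\kappa\le1/\log N$, so $(AN)^{1-\beta_j}\le4$. At $t_0=T/(ANkx_j)$, the left side of \eqref{eq:env} equals $m_jx_j(AN)^{-\beta_j}\le1/N$. For general $t$ it is therefore at most $\max\{1,t/t_0\}/N$, and $Nt_0\ge D_j$.

\subsection{A good algorithm must inspect deep}

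The following lemma extends the delayed-reveal argument of \cite{BR25} and \cite[Lemma~3.6]{Li26} to random decoys. Its conclusion concerns an instance with no good arm.

\begin{lemma}[reveal]\label{lem:reveal}
Fix a type $j$. Let $g_1,\dots,g_k$ be random admissible curves and $\tau_1,\dots,\tau_k$ random integers in $[0,D_j]$, all independent, such that
\[
g_i(1)\ge1/N,\qquad \Pr(g_i(T)\le3)\ge1/2,\qquad \Pr(\tau_i=D_j)=p\ge A/(kx_j).
\]
Consider an algorithm that learns only through inspections and earns at least $Rx_j/\varphi$ in expectation on every instance in $\mathcal I_{\beta_j}$ of scale $m_j$. Run it on the \emph{null instance}
\[
f_i(t)=\min\{4,\ g_i(t)+\min\{t,\tau_i\}/D_j\},
\]
and let $\Rev_i$ be the event that it inspects arm $i$ at a depth greater than $D_j$. Then
\[
D_j\sum_{i}\Pr(\Rev_i\mid\tau_i=D_j)\ \ge\ T/A^2 .
\]
\end{lemma}
\begin{proof}
Fix an arm $i$ and condition on the event $\{\tau_i=D_j,\ g_i(T)\le3\}$, which has probability at least $p/2$. Replace $f_i$ by
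\[
f_\ast(t)=\min\{m_j,\ g_i(t)+t/D_j\}.
\]
The two curves agree for $t\le D_j$. By \eqref{eq:env}, $f_\ast(T)=m_j$ and $f_\ast$ satisfies $\LE(\beta_j)$. Its total reward is at least $m_jT/2>4T$, so it is the unique optimal arm and the assumed guarantee applies.

Use the same seed on both instances, and let $n_i$ be the final depth of arm $i$ in the null run. Outside $\Rev_i$ the two runs make the same pulls, so the modified run earns at most $4T+m_jn_i$. On $\Rev_i$ it earns at most $R$. Thus
\[
\ALG/R\le8/m_j+2n_i/T+\mathbf 1_{\Rev_i}.
\]
Under the conditioning, the mean of $n_i$ is at most $2\E[n_i]/p$, and the probability of $\Rev_i$ is at most $2\Pr(\Rev_i\mid\tau_i=D_j)$. Average over $i$, use $\sum_in_i=T$, and write $\sigma=\frac1k\sum_i\Pr(\Rev_i\mid\tau_i=D_j)$. This gives
\[
\frac{40x_j}A\ \le\ \frac8{m_j}+\frac4{kp}+2\sigma\ \le\ \frac{36x_j}A+2\sigma .
\]
Hence $\sigma\ge2x_j/A$, and $k\sigma D_j\ge T/A^2$ by \eqref{eq:params}.
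\end{proof}

\subsection{Decoys that imitate many types at once}\label{sec:decoys}

In this subsection the algorithm is not given $m$. We construct one random instance that is a null instance for many types.

Choose integers $\nu,L\ge1$ with $\nu L\le\log N$, and put $\Lambda=2^\nu$. By the pigeonhole principle there is a set $\mathcal T$ of exactly $\lceil N/(4(L+1))\rceil$ types on which $\lfloor j/\nu\rfloor$ is constant modulo $L+1$. The \emph{rungs} of a type $j\in\mathcal T$ are the $L+1$ depths $D_j\Lambda^{-s}$, $0\le s\le L$. They are powers of two, and they are integers because $\Lambda^L\le N\le D_j$. All rungs of all types are distinct. Indeed, $j+\nu s=j'+\nu s'$ implies $\lfloor j/\nu\rfloor+s=\lfloor j'/\nu\rfloor+s'$, so $s\equiv s'$ modulo $L+1$, and then $s=s'$ and $j=j'$.

For each arm $i$ and each $j\in\mathcal T$, independently, let $\tau_{ij}$ be either $0$ or a rung of type $j$, with
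\begin{equation}\label{eq:tail}
\Pr(\tau_{ij}\ge d)=\frac{D_j}{Nd}\qquad\text{for every rung $d$ of type $j$}.
\end{equation}
These probabilities are at most $\Lambda^L/N\le1$. The instance is given by $f_i(0)=0$ and
\begin{equation}\label{eq:null}
f_i(t)=\min\Big\{4,\ 1+\sum_{j\in\mathcal T}\frac{\min\{t,\tau_{ij}\}}{D_j}\Big\}\qquad(t\ge1).
\end{equation}
By \eqref{eq:tail}, $\sum_{j\in\mathcal T}\E[\tau_{ij}]/D_j\le|\mathcal T|(L+1)/N\le1$. Fix $j\in\mathcal T$, and let $g_i(t)$, for $t\ge1$, be $1$ plus the summands of the other types. Markov's inequality gives $\Pr(g_i(T)\le3)\ge1/2$. So \eqref{eq:null} is a null instance for type $j$, with $\tau_i=\tau_{ij}$ and $p=1/N\ge A/(kx_j)$.

Define the \emph{$(i,j)$-run} to be the run obtained by setting $\tau_{ij}=D_j$ and keeping the seed and all other variables. Let $S_{ij}$ be the event that this run inspects arm $i$ at a depth greater than $D_j$. Summing Lemma~\ref{lem:reveal} over $\mathcal T$ gives
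\begin{equation}\label{eq:mass}
\sum_{j\in\mathcal T}\sum_iD_j\Pr(S_{ij})\ \ge\ \frac{NT}{4(L+1)A^2}.
\end{equation}

Consider an inspection of arm $i$ at depth $n$ in the $(i,j)$-run. Let $n'$ be the depth at the previous inspection of that arm, or $0$ if there was none. We say that the inspection \emph{crosses} the rungs of type $j$ in $[n',n)$. On $S_{ij}$, each of the $L+1$ rungs is crossed exactly once. Give an inspection that crosses $\mu\ge1$ rungs the weight $\Lambda^{\mu-1}$, and give weight $0$ to one that crosses none. Let $G_{ij}(t)$ be the total weight of the inspections of arm $i$ made by time $t$ in the $(i,j)$-run.

\begin{lemma}[skipped rungs are paid for]\label{lem:skip}
For every $t\le T$, \ $\sum_{j\in\mathcal T}\sum_iD_j\,\E[G_{ij}(t)]\le2Nt$.
\end{lemma}
\begin{proof}
Let $n_i(t)$ be the depth of arm $i$ at time $t$ in the unmodified run on \eqref{eq:null}. Let $C_{ij}$ be the sum of the rungs of type $j$ that are smaller than $n_i(t)$. The rungs are distinct powers of two, so $\sum_jC_{ij}\le2n_i(t)$ and $\sum_{i,j}C_{ij}\le2t$.

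Fix $(i,j)$ and condition on everything except $\tau_{ij}$. This fixes the $(i,j)$-run. Take an inspection of arm $i$ in that run, made by time $t$, that crosses $\mu\ge1$ rungs. Let $d$ be the lowest of them, so that $\Lambda^{\mu-1}d$ is the highest.

Suppose $\tau_{ij}\ge d$. Then arm $i$ has the same curve on $[0,d]$ in both runs, and all its earlier inspections took place at depths at most $d$. The two runs therefore coincide up to the moment of this inspection, and so $n_i(t)>\Lambda^{\mu-1}d$. By \eqref{eq:tail}, the highest rung contributes at least $\Lambda^{\mu-1}d\cdot D_j/(Nd)=\Lambda^{\mu-1}D_j/N$ to the conditional mean of $C_{ij}$. Different inspections have different highest rungs. Hence $\E[C_{ij}]\ge D_j\E[G_{ij}(t)]/N$, and summing proves the lemma.
\end{proof}

\begin{theorem}[lower bound]\label{thm:lower}
For all $k\ge2$ and $T,r\ge1$, every $r$-inspection algorithm that is given neither $m$ nor $\beta$ has price $\Omega(\sqrt{\Psi_r})$.
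\end{theorem}
\begin{proof}
By (P3) we may assume $r\le\log N$. If a number $G$ satisfies $G_{ij}(T)\ge G$ on $S_{ij}$ for all $i,j$, then \eqref{eq:mass} and Lemma~\ref{lem:skip} give $A^2\ge G/(8(L+1))$. We apply this with two choices of rungs.

\emph{Sparse rungs.} Take $L=r$ and $\nu=\lfloor(\log N)/r\rfloor$. On $S_{ij}$, at most $r$ inspections cross $r+1$ rungs, so one of them crosses at least two. We can take $G=\Lambda\ge N^{1/r}/2$, which gives $A^2\ge N^{1/r}/(32r)$.

\emph{Dense rungs.} Take $\nu=1$ and $L=\lfloor\log N\rfloor$. An inspection that crosses $\mu\ge0$ rungs has weight at least $(2^\mu-1)/2$. By convexity we can take $G=\frac r2(2^{(L+1)/r}-1)\ge rN^{1/r}/4$. Since $L+1\le2\log N$, this gives $A^2\ge rN^{1/r}/(64\log N)$.

Together the two bounds give $A^2\ge\Psi_r/64$.
\end{proof}

\begin{corollary}[price of $r$ looks]\label{cor:main}
For all $k\ge2$ and $T,r\ge1$, we have $\varphi_r(k,T)=\Theta(\sqrt{\Psi_r})$. The price is bounded on a range of parameters if and only if $r=\Omega(\log N)$ on that range.
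\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. For $\ell=(\log N)/r\ge1$ we have $2^\ell/\ell\le\Psi_r\le2^\ell$.
\end{proof}

\begin{remark}
The lower bounds of this paper persist if every arm must satisfy $\LE(\beta)$, as in \cite{BGRS26}. All our decoys take values in $[1/N,4]$ for $t\ge1$ and are constant beyond $D_0\le T/\sqrt k$. Since $\beta_j\ge1/3$ and $4k^{-1/6}\le1/N$, they satisfy $\LE(\beta_j)$.
\end{remark}

\section{A known scale needs exactly three looks}\label{sec:scale}

When $m$ is known, so is the target $v_j$ of each type. One observed level then tells the algorithm how deep to probe all the types. We give two procedures that use this.

\begin{algorithm}[h]
\caption{Three looks. The procedure is given $k$, $T$ and $m$, and uses $h=128$.}\label{alg:three}
\begin{algorithmic}[1]
\State Batch 1: run the pilots and compute $V$.
\State Batch 2: take each drawn ticket $(i,l)$ with $v_l>2V$ to depth $n_l=\lfloor d_lV/v_l\rfloor+1\le d_l$. Such a ticket survives if $f_i(n_l)>V$. Drop all other tickets.
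\State Batch 3: take the surviving tickets to full depth.
\State Name the arm with the largest value among the pilots and the surviving tickets.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[three looks]\label{lem:three}
$\psc_3(k,T)\le2^{12}$.
\end{lemma}
\begin{proof}
Define $j$, $W'$ and $E$ as in Lemma~\ref{lem:ladder}. The fate of a drawn ticket depends only on $V$, and (i) and (ii) of Lemma~\ref{lem:commit} hold as before. Outside $E$ we have $v_j>2V$, and $f_\ast(n_j)\ge v_jn_j/d_j>V$ by (P1). So $(\ast,j)$ survives if it is drawn, which gives (iii).

Since $\sum_{l:v_l>2V}V/v_l\le1$, the expected cost of batch 2, given $V$, is at most
\[
\sum_{l:\,v_l>2V}k\pi_l(a_lV/v_l+2)\le T/h^2+4T/h .
\]
Every ticket in batch 3 is high. By Lemma~\ref{lem:pilot}, $\E W'\le8T/h+\Delta<T/8$, and Lemma~\ref{lem:commit} applies.
\end{proof}

\begin{algorithm}[h]
\caption{Two looks. The procedure is given $k$, $T$ and $m$, and uses $h=128\sqrt{\log N}$.}\label{alg:two}
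\begin{algorithmic}[1]
\State Batch 1: take each drawn ticket $(i,l)$ to depth $n_l=\lceil d_l/J\rceil$. Let $U$ be the largest $f_i(n_l)$ over these tickets, or $0$ if there are none.
\State Batch 2: take each drawn ticket $(i,l)$ with $U<v_l\le JU$ to full depth. Such a ticket \emph{succeeds} if its value is at least $v_l$.
\State If some ticket succeeds, name the arm of a successful ticket of the largest type. Otherwise name the arm of a ticket attaining $U$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[two looks]\label{lem:two}
$\psc_2(k,T)\le2^{12}\sqrt{\log N}$.
\end{lemma}
\begin{proof}
Let $j$ be the type of Lemma~\ref{lem:facts}(c). Call a ticket $(i,l)$ \emph{strong} if $l\ge j$ and its value is at least $v_l$. Thus $(\ast,j)$ is strong. A drawn strong ticket forces $U\ge v_l/J$ by (P1), so it succeeds whenever $U<v_j$. Let $E$ be the event that some drawn ticket $(i,l)\ne(\ast,j)$ is strong or has $f_i(n_l)\ge v_j$.

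\emph{Condition (ii).} Suppose $E$ occurs. If $U\ge v_j$, either naming rule selects an arm with an observed reward of at least $U$. If $U<v_j$, a strong ticket is drawn and succeeds, so the named arm has an observed reward of at least $v_j$.

\emph{Condition (iii).} Suppose $X\setminus E$ occurs, so that $(\ast,j)$ is the only drawn strong ticket. If $U<v_j$, it is the only successful ticket of type at least $j$. If $U\ge v_j$, it alone attains $U$. In that case batch 2 contains only types $l>j$, so no ticket succeeds. In both cases $c=\ast$.

\emph{Condition (i).} The types in batch 2 depend on $X$, so we bound the cost for all possible sets of types at once. Let $Y_l$ count the drawn tickets of type $l$ other than $(\ast,j)$, and put $\mu_l=k\pi_l$. The mean and the variance of $Y_l$ are at most $\mu_l$. The inequality $(z-\mu_l)_+\le z^2/(4\mu_l)$, applied to $z=Y_l-\E Y_l$, gives $\E(Y_l-2\mu_l)_+\le1/4$. Batch 2 involves at most $1+\log J\le5\log N$ types. Apart from $(\ast,j)$, it therefore costs at most
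\[
10(\log N)\,T/h^2+4T/h+\sum_ld_l(Y_l-2\mu_l)_+ .
\]
Let $W'$ be this quantity plus the batch-1 cost of the drawn tickets other than $(\ast,j)$. Since $n_l=\lceil a_l/J\rceil$, the latter has mean at most $3T/h$. Hence $\E W'\le10T/2^{14}+7T/128+\Delta/4<T/8$, and Lemma~\ref{lem:commit} applies.
\end{proof}

\begin{theorem}[known scale]\label{thm:scale}
For all $k\ge2$ and $T\ge1$,
\[
\psc_1(k,T)=\Theta(\sqrt N),\qquad \psc_2(k,T)=\Theta(\sqrt{\log N}),\qquad \psc_r(k,T)=\Theta(1)\quad(r\ge3).
\]
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} with $r=1$ and Lemmas~\ref{lem:three} and~\ref{lem:two}. The lower bound for $r\ge3$ is (P3).

For $r\le2$, let $\mathcal A$ be a known-scale algorithm of price $\varphi$, and use the notation from the start of Section~\ref{sec:lower}. Let $\mathcal A_j$ run $\mathcal A$ with the input $m=1$, dividing all rewards by $m_j$ before passing them on. Then $\mathcal A_j$ satisfies the hypothesis of Lemma~\ref{lem:reveal} for type $j$. The depths $n_1,\dots,n_k$ after the first batch depend only on the seed, and are the same for all $j$.

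\emph{One look.} Apply Lemma~\ref{lem:reveal} with $g_i(t)=1$ for $t\ge1$ and $\tau_i=D_j$. It gives $D_j\E\#\{i:n_i>D_j\}\ge T/A^2$ for each of at least $N/4$ types. The $D_j$ are distinct powers of two, so the left sides sum to at most $2T$. Hence $A^2\ge N/8$.

\emph{Two looks: a neglected block.} Put $K=\lfloor\frac12\log N\rfloor$, $e_j=2^{-K}D_j$ and $F_j=e_j\E\#\{i:n_i>e_j\}$. As above, $\sum_jF_j\le2T$. There are at least $N/(8K)$ disjoint blocks of $K$ consecutive types. So some block $\mathcal B=\{j_0,\dots,j_0+K-1\}$ has $F_j\le16KT/N$ for every $j\in\mathcal B$.

\emph{Two looks: a common disguise.} For $j\in\mathcal B$, apply Lemma~\ref{lem:reveal} with
\[
g_i(t)=2^{j_0-j}+\sum_{l\in\mathcal B\setminus\{j\}}2^{l-j}\,\frac{\min\{t,e_l\}}{D_l}\qquad(t\ge1),
\]
and with $\tau_i=D_j$ with probability $p=A/(kx_j)$ and $\tau_i=e_j$ otherwise. Here $g_i(1)\ge2^{-K}\ge1/N$ and $g_i(T)\le2$, so the hypotheses hold and the cap at $4$ is inactive. Since $m_j=2^{-j}m_0$, an arm with $\tau_i=e_j$ appears to $\mathcal A$ as the curve
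\[
\bar g(t)=\frac1{m_0}\Big(2^{j_0}+\sum_{l\in\mathcal B}2^l\,\frac{\min\{t,e_l\}}{D_l}\Big)\qquad(t\ge1),
\]
which does not depend on $j$. An arm with $\tau_i=D_j$ appears as $\bar g$ up to depth $e_j$. By a union bound and \eqref{eq:params}, the first batch shows a departure from $\bar g$ with probability at most
\[
pF_j/e_j\ \le\ \eta:=32K2^KA^2/N .
\]

\emph{Two looks: the second batch.} Let $n_i'$ be the depth of arm $i$ after two batches, so that $\Rev_i=\{n_i'>D_j\}$. Let $\bar n_i$ be this depth when every arm appears as $\bar g$. It does not depend on $j$. The events $\{n_i>e_j\}$ and $\{n_i\le e_j,\ n_i'>D_j\}$ are both independent of $\tau_i$. Lemma~\ref{lem:reveal} therefore gives
\[
\frac T{A^2}\ \le\ 2^KF_j+D_j\E\#\{i:n_i'>D_j\}\ \le\ 2^KF_j+\eta T+D_j\E\#\{i:\bar n_i>D_j\}.
\]
The second step holds because $n'=\bar n$ unless a departure was seen, and $D_j\#\{i:n'_i>D_j\}\le T$ always. The last terms sum to at most $2T$ over $j\in\mathcal B$. Averaging over the block yields
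\[
\frac1{A^2}\ \le\ \frac{48KA^2}{\sqrt N}+\frac2K .
\]
If $A^2\le K/4$, this implies $\sqrt N\le6K^3$, which is false for $N\ge N_0$. Hence $A^2>K/4$.
\end{proof}

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
Given & one look & two looks & fixed $r\ge3$ & looks for a constant price\\
\midrule
$\beta$ (by (P2), from \cite{Li26}) & $1$ & $1$ & $1$ & $1$\\
$m$ (Theorem~\ref{thm:scale}) & $N^{1/2}$ & $(\log N)^{1/2}$ & $1$ & $3$\\
neither (Corollary~\ref{cor:main}) & $N^{1/2}$ & $N^{1/4}$ & $N^{1/(2r)}$ & $\Theta(\log N)$\\
\bottomrule
\end{tabular}
\caption{Order of the optimal price as $N\to\infty$, with the horizon known. For $T\ge k$, $N$ is of order $\log k/\log\log k$.}
\end{table}

\section{An unknown horizon makes the looks recur}\label{sec:calendar}

For an integer $b\ge1$, a \emph{$b$-calendar} is a set of times, fixed in advance, with at most $b$ elements in every interval $(t,2t]$. An algorithm following the calendar sees all past rewards at these times and receives no other feedback. For $T\ge k$, the number $N$ in \eqref{eq:N} depends only on $k$.

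\begin{theorem}[fixed calendars]\label{thm:calendar}
Let $N=N(k,k)$ and $u=\sqrt{(\log N)/b}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every algorithm that follows a $b$-calendar and is given neither $m$ nor $\beta$ has price $\Omega(2^{u/16})$ at every $T\ge k$, even if it is given $T$.
\item There are a $b$-calendar and an algorithm following it, both depending only on $k$ and $b$, with price $O(2^{3u})$ at every $T\ge k$.
\end{enumerate}
In particular, a bounded price is attainable if and only if $b=\Omega(\log\log k)$.
\end{theorem}
\begin{proof}
Part (b) is proved in Appendix~\ref{app:calendar}. For (a), we may assume $u\ge1$ by (P3). Use the instance of Section~\ref{sec:decoys} with $\nu=1$ and $L=\lfloor\log N\rfloor$. Put $a=\lceil u\rceil$, $t=2^{-a}T$ and $z=(L+1)/(2ab)$. Since $a\le2u$, we have $z\ge u/4$.

On $S_{ij}$, at least half of the $L+1$ rungs are crossed by time $t$, or at least half are crossed after it. In the first case $G_{ij}(t)\ge(L+1)/2$, because $2^{\mu-1}\ge\mu$ for integers $\mu\ge1$. In the second case they are crossed on at most $ab$ dates, and convexity gives
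\[
G_{ij}(T)\ \ge\ \frac{ab}2(2^z-1)\ =\ \frac{L+1}4\cdot\frac{2^z-1}z\ \ge\ \frac{L+1}8\,2^{z/2}.
\]
Thus $(L+1)\mathbf 1_{S_{ij}}\le2G_{ij}(t)+8\cdot2^{-z/2}G_{ij}(T)$. Multiply by $D_j$, take expectations and sum. By \eqref{eq:mass} and Lemma~\ref{lem:skip},
\[
1/A^2\ \le\ 16\cdot2^{-a}+64\cdot2^{-z/2}\ \le\ 80\cdot2^{-u/8}.\qedhere
\]
\end{proof}

\section{Positioning and open problems}\label{sec:discussion}

\paragraph{Feedback and noise.} The closest work is \cite{Li26}. Its nested permutation algorithm \cite[Thm.~5.5]{Li26} uses one look and already gives the case $r=1$ of Theorem~\ref{thm:upper} for $T\ge16k$. Our one-look lower bound uses the same budget count as its noisy lower bound \cite[Thm.~5.6]{Li26}. The new content is thus in the cases $r\ge2$. There the instances of \cite{Li26} do not help, because without noise two pulls distinguish their good arm from a constant decoy. The decoys \eqref{eq:null} grow exactly as a good arm would, for a random length of time at each of many depths. Taken together, the two papers show that a single look costs the same order as constant noise. Further looks do not improve the worst-case order under such noise, whereas without noise $r$ looks reduce the price to its $r$-th root, for fixed $r$.

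\paragraph{Borrowed tools.} The two branches of Lemma~\ref{lem:commit} follow the probe-and-commit analysis of \cite{Li26}, and our ticket depths are a dyadic variant of its depth envelope. Running several trade-offs between sample size and depth, with geometric checkpoints, is the design of Hyperband \cite{LJD18}. Bounding a concave curve by extrapolating its last increment is used in \cite{HKR16}. The pilot is a sampled threshold of the kind familiar from randomized selection \cite{FR75}. Randomly shifted geometric grids are standard in online bidding \cite{CKNY08}, where shifts confined to part of a period have also been used \cite{AS25}.

\paragraph{Positioning.} In stochastic bandits, $\Theta(\log\log T)$ batches are necessary and sufficient for minimax regret \cite{PRCS16,GHRZ19}, and the batches serve to refine noisy estimates. For Lipschitz bandits, Feng \cite{Feng26} shows that $O(\log\log T)$ batches still suffice when the zooming dimension is unknown. Our setting behaves differently. There is no estimation error, one look suffices for each fixed $\beta$, and the need for more comes entirely from adaptation. To our knowledge, this trade-off has not been studied for improving bandits. We have not optimized constants, and the lower bounds exceed (P3) only for very large $k$.

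\paragraph{Open problems.}
\begin{enumerate}[leftmargin=*]
\item The batch lengths of $\LAD$ depend on the data. Does the order $\sqrt{\Psi_r}$ remain attainable, uniformly in $r$, if all $r$ look times must be fixed in advance?
\item What is the correct constant in the exponent of Theorem~\ref{thm:calendar}?
\item If $m$ is known only up to a factor $M$, how does the required number of looks grow from three to $\Theta(\log\log k)$ as $M$ increases?
\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:calendar}(b)}\label{app:calendar}

We run one copy of the ladder for each dyadic horizon, starting it early enough to collect the looks it needs.

\paragraph{Parameters.} Replace $b$ by the largest power of two not exceeding $\min\{b,\log N\}$. For this new $b$, put
\[
a=\big\lceil\sqrt{(\log N)/b}\,\big\rceil,\qquad r=\min\{ab,\lfloor\log N\rfloor\},\qquad h=2^{2a+12}.
\]
In terms of the original $u$, we have $a\le\sqrt2\max\{u,1\}+1$, so it suffices to obtain price $O(h)$. Also $\Psi_r\le N^{1/r}\le4^a$, so $h\ge128\sqrt{\Psi_r}$ and $h\ge78\Psi_r$. Since $a\le\sqrt{\log N}+1$ and $b\le\log N$, the inequalities $h\le\sqrt k$ and $2^{2a+4}ab\le k$ hold once $k$ exceeds an absolute constant. For smaller $k$, playing one uniformly random arm throughout has price at most $k=O(1)$.

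\paragraph{Schedule.} Cut each period $(2^e,2^{e+1}]$ with $2^e\ge b$ into $b$ equal \emph{slots}, and let the calendar consist of the ends of the slots. These dates lie in a set that is invariant under doubling and has $b$ points per period, so they form a $b$-calendar.

For each power of two $H>k$, run an independent copy of $\LAD(r,h)$ with $H$ in place of $T$. The copy is active during the $2a$ periods that make up $(2^{-2a-2}H,H/4]$. In each of its $2ab$ slots it may make up to
\[
y_H=\lfloor2^{-2a-4}H/(ab)\rfloor\ge1
\]
pulls, and it starts each of its batches in a new slot. A copy makes exactly the pulls it would make alone. The true depth of an arm is at least the copy's own count, so the values the copy needs are known at the end of each batch.

At most $2a$ copies are active at a time, and each uses at most a $1/(4a)$ fraction of a slot. In the period $(H/4,H/2]$, give all pulls not used by active copies to the arm named by copy $H$, if that copy finished. There are at least $H/8$ such pulls. All other unassigned pulls go to arm $1$.

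\paragraph{Analysis.} Given $T\ge k$, let $H$ be the power of two with $H/2\le T<H$. If the procedure of copy $H$ makes $W$ pulls, it needs at most $r+W/y_H$ slots. Since $r\le ab$ and $ab\,y_H\ge2^{-2a-5}H$, it finishes whenever $W\le2^{-2a-5}H$.

The copy has the same types, the same probabilities $\pi_j$ and the same $N$ as it would have for horizon $T$. Its depths $d_j$ are no smaller than those for $T$, and they are at most its $\Delta=H/h+\sqrt k\le2H/h\le T$. So Lemma~\ref{lem:facts}(c) holds for the optimal arm at horizon $T$. The proof of Lemma~\ref{lem:ladder} then gives conditions (i)--(iii), with $\E W'\le6\Delta+78\Psi_rH/h^2\le7\Delta$. Consequently
\[
2\E W'+d_0\ \le\ 15\Delta\ \le\ 30H/h\ \le\ 2^{-2a-5}H .
\]
Lemma~\ref{lem:commit} applies with $\theta=1/8$ and bounds the price by $256h$.\qed

\end{document}
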